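# How Small Can a Propensity Score Be? Policy Learning with Continuous Actions and Polynomial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much must be known about the logging policy to learn a continuous-action policy from observational data. The mean outcome is linear in $p$ known polynomial features of the action, one of them positive, with coefficients that depend arbitrarily on the context. The learner has a black-box outcome model and, at each context, the exact values of $K$ continuous statistics of an otherwise unknown logging density. If $\Phi$ is the span of the features, the doubly robust method of Demirer, Syrgkanis, Lewis and Chernozhukov uses $D=\dim\Phi^2$ second moments.

For fixed features and a finite policy class whose value contrasts span all coefficient directions, we show that the number of statistics required is $N-1$ or $N$. Here $N$ is the least dimension of a product $U\Phi$ over $p$-dimensional polynomial spaces $U$. With $N$ statistics the minimax regret is of order $n^{-1/2}$. With $N-2$, this rate is impossible unless the outcome model is already root-$n$ accurate.

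Linear features and full polynomial models have $N=D$. In general $N\ge D^{3/4}$, and additive models in two actions attain this order. For a polynomial of degree $p-1$ in one action and outcome error $h\in[n^{-1/2},1/2]$, we find the minimax rate for every $K$. It is $h$ for $K<p$, then $(h/n)^{1/3}$ for $p\le K\le 2p-3$, and $n^{-1/2}$ afterwards.

## 1 Introduction

We study off-policy optimization in the semi-parametric model of Demirer, Syrgkanis, Lewis and Chernozhukov [1]. The data are $n$ independent triples $(y,a,z)$ of an outcome, an action in $\mathbb R^m$ and a context, with

$$\mathbb E[y\mid a,z]=\langle\theta_0(z),\phi(a)\rangle. \tag{1}$$

The $p$ features $\phi$ are known and $\theta_0$ is not. The goal is a policy with small regret against a class $\Pi$.

The method of [1] first estimates $\theta_0(z)$ and $\Sigma_0(z)=\mathbb E[\phi\phi^T\mid z]$. If both estimates have root mean squared error $h$, its regret over a fixed finite class is $O(n^{-1/2}+h^2)$. The matrix $\Sigma_0$ takes the place of the propensity score, but it is much larger. With $p$ discrete actions there are $p-1$ propensities to learn, while $\Sigma_0$ can take $p(p+1)/2$ regressions. In its pricing application, [1] reduces this number by assuming that the central moments of the price do not depend on the context.

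We ask how far the first stage can be reduced without such assumptions. We allow any $K$ continuous statistics of the logging distribution, reveal them without error, and let the learner use them in any way.

**Main contributions.** For spaces of polynomials $U$ and $\Phi$, let $U\Phi$ be the span of the pairwise products. Taking $\Phi$ to be the span of the features, define

$$D=\dim\Phi^2,\qquad N=\min\{\dim U\Phi:\ U\subset\mathbb R[a],\ \dim U=p\}. \tag{2}$$

If the features are monomials with exponent set $A$, then $N$ is the size of the smallest sumset $A+B$ with $|B|=p$.

Our results assume fixed polynomial features, one of them positive, and a finite policy class whose value contrasts span $\mathbb R^p$. The logging density is bounded above and below and is otherwise arbitrary.

1. The guarantee $O(n^{-1/2}+h^2)$ is attainable with $\min(N,D-1)$ statistics and unattainable with $N-2$ (Theorem 1). Since $N\ge2p-1$, continuous actions need at least twice the $p-1$ statistics that suffice for discrete ones.
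2. For a full polynomial in one action we determine the minimax rate for every $K$ (Theorem 2). If $p\ge3$, having one statistic fewer than [1] raises the regret from $n^{-1/2}$ to $(h/n)^{1/3}$.
3. For linear features and full polynomial models, at most one of the $D$ moments can be saved. No model allows fewer than $D^{3/4}-1$ statistics, and additive models in two actions need only $O(D^{3/4})$ (Theorem 3).

**From learners to sumsets.** The lower bounds have three steps. Duality turns a learner into a weight function that is nearly unbiased on a level set of the statistics. A fixed-point argument finds a level set whose weights, multiplied by the features, nearly lie in a space of dimension $K+1$. Stable versions of sumset inequalities then force these weights to have large variance.

**Related Literature.** Rosenbaum and Rubin [2] showed that the propensity score is the coarsest balancing score for a binary treatment. Continuous analogues use the conditional density [3] or a parametric model for it [4]. For responses affine in the treatment, Wooldridge [5] and Graham and Pinto [6] showed that its conditional mean and variance suffice. These papers and [1] are the closest to ours, and they establish sufficiency only. Deconfounding scores [7, 8] and sufficient confounders [9] compress the covariates under a given distribution. Structure-agnostic lower bounds [10, 11, 12] fix the nuisance functions and ask how accurate their estimates must be. We optimize over the choice of logging nuisances, and know of no earlier lower bound on their number in model (1).

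Several tools are borrowed. Priors that are independent across many context cells follow Robins and Ritov [13]. The duality between two-point bounds and linear estimators is due to Donoho and Liu [14]. Passing from product spaces to sumsets through leading terms is standard; see [15]. The linear Plünnecke inequality is due to Lecouvey [16], and the argument we give for it is that of Petridis [17]. Lemma 5 is in the spirit of Gromov's waist theorem [18], but is proved directly.

## 2 Off-Policy Optimization from a Low-Dimensional Score

Actions lie in a compact box $\mathcal A\subset\mathbb R^m$ with nonempty interior. Integrals and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to the uniform probability measure $\lambda$ on $\mathcal A$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

The context is uniform on $[0,1]$. Given $z$, the action has a density $f_z$ in

$$\mathcal F=\Big\{f:\ \tfrac12\le f\le\tfrac32,\ \int f=1\Big\}.$$

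The outcome lies in $[-1,1]$ and satisfies (1). The maps $z\mapsto f_z$ and $\theta_0$ are only assumed measurable. A policy has value

$$V(\pi)=\mathbb E\langle\theta_0(z),\xi(\pi(z))\rangle,$$

where $\xi$ is known and bounded. Taking $\xi=\phi$ gives the main model of [1]. Taking $\xi=a\phi$ gives pricing with observed demand. Put $\bar\xi_\pi=\mathbb E\,\xi(\pi(z))$.

**Assumption 1.**

(i) The entries of $\phi$ are $p\ge2$ linearly independent polynomials, with $|\phi|\le1$ and $\phi_1>0$ on $\mathcal A$.

(ii) The class $\Pi$ is finite, and the differences $\bar\xi_\pi-\bar\xi_{\pi'}$ span $\mathbb R^p$.

Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(\mathcal A,\phi,\xi,\Pi)$.

Give $\mathcal F$ the topology of convergence in distribution. On $\mathcal F$ this is the weak $L^2$ topology, so $\mathcal F$ is compact. A **score of dimension $K$** is a continuous map $T:\mathcal F\to\mathbb R^K$.

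The learner receives the sample, the function $z\mapsto T(f_z)$, and a fixed function $\hat\theta$ with $\mathbb E|\hat\theta(z)-\theta_0(z)|^2\le h^2$. It returns a possibly random $\hat\pi\in\Pi$. Define

$$R_K(n,h)=\inf_T\ \inf_{\hat\pi}\ \sup\ \mathbb E\Big[\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)\Big],$$

where the supremum is over distributions and functions $\hat\theta$ as above. This quantity is nonincreasing in $K$.

**Remark 1 (Admissible scores).** Scores include the regression functions $\mathbb E[\psi(a)\mid z]$ for any $\psi\in L^2$. They also include nonlinear statistics such as central moments, quantiles and entries of $\Sigma_0^{-1}$. The map $T$ may depend on $n$ and $h$, but it is deterministic and the same at every context. Some regularity is necessary, since one measurable statistic can encode the whole density.

Our upper bounds use a weight $w_t:\mathcal A\to\mathbb R^p$ for each score value $t$:

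$$\theta_w=\hat\theta(z)+w_{T(f_z)}(a)\big(y-\langle\hat\theta(z),\phi(a)\rangle\big),\qquad
\hat\pi\in\arg\max_{\pi\in\Pi}\mathbb E_n\langle\theta_w,\xi(\pi(z))\rangle. \tag{3}$$

Let $u:\mathcal A\to\mathbb R^p$ be such that $M(f)=\int u\phi^Tf$ is invertible. Then $w=M(f)^{-1}u$ makes $\theta_w$ conditionally unbiased. This is the instrumental-variable moment of [1, Remark 4], with a function of the action as the instrument. The choice $u=\phi$ gives their main estimator. The number of regressions needed for $M(f)$ is at most the dimension of the span of the products $u_i\phi_j$, which explains (2).

## 3 Theoretical Analysis

**Regret bounds.** Our first result says that no other score or learner saves more than one statistic over the best polynomial instrument.

**Theorem 1 (Regret versus score dimension).** *Under Assumption 1 there is a constant $\gamma\in(0,1]$ such that the following hold whenever $n^{-1/2}\le h\le1/2$.*

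*(a) If $K\ge\min(N,D-1)$, then $R_K(n,h)\asymp n^{-1/2}$.*

*(b) If $K\le N-2$, then $R_K(n,h)\gtrsim n^{-1/2}(h\sqrt n)^{\gamma}$.*

*(c) If $K\ge p$, then $R_K(n,h)\lesssim n^{-1/2}(h\sqrt n)^{m/(m+2)}$.*

*(d) If $K<p$, then $R_K(n,h)\asymp h$.*

The proof is in Appendices A–C. Let $K_*$ be the least $K$ for which $R_K\lesssim n^{-1/2}+h^2$ throughout this range. Then

$$K_*\in\{N-1,N\},\qquad\text{and}\qquad K_*=D-1\ \text{ if }N=D.$$

For $K\le N-2$, part (b) excludes every bound $O(n^{-1/2}+h^{1+\epsilon})$ with $\epsilon>0$. For $K<p$, part (d) says that the score gives no improvement in rate over plugging in $\hat\theta$.

**Theorem 2 (Exact rates for one action).** *In the setting of Theorem 1, let $m=1$ and $\Phi=\phi_1\cdot\operatorname{span}(1,a,\dots,a^{p-1})$. Then*

$$R_K(n,h)\asymp\begin{cases}h,&K\le p-1,\\ (h/n)^{1/3},&p\le K\le2p-3,\\ n^{-1/2},&K\ge2p-2.\end{cases}$$

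The proof is in Appendix D. The middle rate is attained by recording the probabilities of $p$ short intervals. No choice of $2p-3$ statistics improves on it.

**Size of the threshold.** The next result, proved in Appendix E, compares $N$ with $D$.

**Theorem 3 (Largest possible saving).**

*(a) Every $p$-dimensional polynomial space satisfies $2p-1\le N\le D$ and $N\ge\sqrt{pD}\ge D^{3/4}$.*

*(b) We have $N=D$ when $\Phi$ consists of all linear forms, of all polynomials of total degree at most $r$, or of all polynomials of degree at most $r$ in each variable.*

*(c) For $\Phi=\operatorname{span}(a_1,\dots,a_1^r,a_2,\dots,a_2^r)$ and $p=2r$, we have $D=r^2+4r-2$ and*

$$\tfrac12p^{3/2}\le N\le2\lceil\sqrt p\rceil\big(\lceil\sqrt p\rceil+r-1\big)=(1+o(1))\,p^{3/2}.$$

**Remark 2 (Estimated scores).** The scores used for Theorem 1(a) are regression functions. If they are estimated on separate data with root mean squared error $h'$, the regret is $O(n^{-1/2}+hh')$; see Appendix A. The smaller first stage therefore keeps the second-order property of [1].

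**Remark 3 (Efficiency).** Let $\Sigma=\int\phi\phi^Tf$. Any weight with $\int w\phi^Tf=I$ satisfies

$$\int ww^Tf=\Sigma^{-1}+\int(w-\Sigma^{-1}\phi)(w-\Sigma^{-1}\phi)^Tf.$$

Under homoskedastic noise, our alternative weights thus keep the rate of [1] at the price of a larger variance. We do not control how their constants grow with $p$.

**Remark 4 (Intercepts).** If $\xi=\phi$ and $\Phi$ contains the constants, the intercept cancels from regret and Assumption 1(ii) fails. Theorems 1 and 2 then still hold for the evaluation loss $\max_\pi|\hat V(\pi)-V(\pi)|$, provided the $\bar\xi_\pi$ span $\mathbb R^p$. The change to the proof is noted after Lemma 4.

**Remark 5 (What remains open).** We do not decide the case $K=N-1$ when $N<D$. Outside Theorem 2, we do not identify the exact exponent for $p\le K\le N-2$.

## 4 Application: Personalized Pricing

Let demand be a polynomial of degree $r$ in the price, with no sign restrictions on its coefficients. Then $p=r+1$ and $\xi=a\phi$. After scaling the features, Assumption 1 holds for any finite class containing $r+2$ distinct constant prices. The method of [1] uses the first $2r$ conditional moments of the price. Theorem 2 gives these minimax rates.

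| Statistics per context | $h=1/2$ | $h=n^{-1/4}$ |
|---|---|---|
| $K\le r$ | $1$ | $n^{-1/4}$ |
| $r<K<2r$ | $n^{-1/3}$ | $n^{-5/12}$ |
| $K\ge2r$ | $n^{-1/2}$ | $n^{-1/2}$ |

The number of moments in [1] is therefore exactly minimal. For linear demand, no single statistic improves on the plug-in rate. Reducing the first stage to one logging regression requires a further restriction, such as the homoskedastic logging assumed in [1].

**Quadratic model.** When revenue is observed, $\phi=\xi\propto(a,a^2)$ on an interval of positive prices. The matrix $\Sigma_0$ contains the second, third and fourth moments. Here $K_*=2$, and the construction in Appendix A uses only the first two moments.

## 5 Application: Resource Allocation

Let investments lie in a box in the positive orthant, set the known cost to zero, and take $\xi=\phi$. In both models below, $p+1$ generic constant policies satisfy Assumption 1(ii).

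With linear returns on $p$ tasks, $\phi\propto a$ and $K_*=p(p+1)/2-1$. The first stage must be quadratic in the number of tasks, although the outcome model has only $p$ coefficients.

With two tasks whose returns are separate polynomials of degree $r$ without constant terms, Theorem 3(c) applies. The matrix $\Sigma_0$ has about $p^2/4$ distinct entries, but about $p^{3/2}$ regressions suffice. For $p=100$, the count falls from $2698$ to at most $1180$. The saving comes from using low-order interactions $a_1^ia_2^j$ as instruments, even though the outcome model has none.

## Appendix A. Proof of the Upper Bounds in Theorem 1

Suppose that $\|w_{T(f)}\|_2\le S$ and $|\int w_{T(f)}\phi^Tf-I|\le\delta$ for all $f\in\mathcal F$. By (1),

$$\mathbb E[\theta_w\mid z]-\theta_0(z)=\Big(\int w_{T(f_z)}\phi^Tf_z-I\Big)\big(\theta_0(z)-\hat\theta(z)\big).$$

The function $\theta_0$ is essentially bounded, because $|y|\le1$ and the features are independent. Hence $\mathbb E|\theta_w|^2\lesssim1+S^2$. The regret of (3) is at most twice the largest evaluation error over the finite class $\Pi$. Its expectation is therefore

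$$O\big(h\delta+(1+S)/\sqrt n\big). \tag{4}$$

**No statistics.** Taking $w=0$ gives the upper bound in (d).

**$D-1$ statistics.** Take $u=\phi/\phi_1^2$. The matrices $M(f)$ are uniformly positive definite on $\mathcal F$. The entries of $u\phi^T$ span $\Phi^2/\phi_1^2$, which has dimension $D$ and contains $1$. So $D-1$ integrals against $f$ determine $M(f)$. Apply (4) with $w=M(f)^{-1}u$, $\delta=0$ and $S=O(1)$.

**$N$ statistics.** Let the entries of $u$ be a basis of a minimizer in (2). Choose interior points $c_1,\dots,c_p$ at which both matrices $[u(c_i)]$ and $[\phi(c_i)]$ are invertible. This is possible because both determinants are nonzero polynomials in the points.

Let $C_i\subset\mathcal A$ be disjoint cubes of side $\epsilon$ centered at $c_i$, and put $g=\sum_i\mathbf 1_{C_i}/\lambda(C_i)$. The instrument $gu$ has

$$M(f)=\sum_i\bar f_i\,u(c_i)\phi(c_i)^T+O(\epsilon),$$

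where $\bar f_i\in[\frac12,\frac32]$ is the average of $f$ on $C_i$. For a small fixed $\epsilon$, the inverses $M(f)^{-1}$ are uniformly bounded. The entries of $gu\phi^T$ span a space of dimension at most $N$, so $N$ integrals determine $M(f)$. Again (4) gives $O(n^{-1/2})$.

**$p$ statistics.** Take $T_i(f)=\int_{C_i}f$. Choose vectors $b_i$ with $\sum_ib_i\phi(c_i)^T=I$, and let $w=\sum_ib_i\mathbf 1_{C_i}/T_i(f)$. Then $\delta\lesssim\epsilon$ and $S\lesssim\epsilon^{-m/2}$. Taking $\epsilon$ to be a small constant times $(h\sqrt n)^{-2/(m+2)}$ proves (c).

**Estimated scores.** In both constructions for (a), $T(\mathcal F)$ is compact and convex, and $M$ is an affine function of $T$. Project an estimated score onto $T(\mathcal F)$, which does not increase its error. The resulting $\hat M$ has a bounded inverse, and the conditional bias is $\hat M^{-1}(M-\hat M)(\theta_0-\hat\theta)$. Cauchy–Schwarz gives Remark 2. ∎

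## Appendix B. From Learners to Approximate Product Spaces

**Lemma 4 (A learner yields weights).** *Suppose a score $T$ and a learner have worst-case expected regret at most $R$, where $n^{-1/2}\le h\le1/2$. Then $R\gtrsim n^{-1/2}$. Moreover, for each $t\in T(\mathcal F)$ there is $w_t\in L^2(\mathcal A;\mathbb R^p)$ with*

$$\|w_t\|_2\lesssim R\sqrt n,\qquad\sup_{f:\,T(f)=t}\Big|\int w_t\phi^Tf-I\Big|\lesssim R/h.$$

*Proof.* Fix $t$. Let $\mathcal C\subset\mathbb R^p\times L^2$ be the convex hull of the pairs $(\theta,f\langle\theta,\phi\rangle)$ with $|\theta|\le h$ and $T(f)=t$. Put $\tau=1/(8\sqrt n)$. We first show that, for some $\Delta=O(R)$,

$$(\bar\theta,g)\in\mathcal C,\quad\|g\|_2\le\tau\quad\Longrightarrow\quad|\bar\theta|\le\Delta. \tag{5}$$

Write $(\bar\theta,g)=\sum_j\mu_j(\theta_j,f_j\langle\theta_j,\phi\rangle)$ as a finite convex combination, and let $\bar f=\sum_j\mu_jf_j$. Draw a uniform sign $s$. Cut $[0,1]$ into $J$ equal cells and give them independent types with law $\mu$. On a cell of type $j$, set $f_z=f_j$ and $\theta_0(z)=s\theta_j$. Let $y\in\{-1,1\}$ have mean (1), and take $\hat\theta=0$. All these instances are admissible and have the same constant score $t$.

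Given $s$ and contexts in distinct cells, the pairs $(a_i,y_i)$ are independent with density

$$q_s(a,y)=\big(\bar f(a)+syg(a)\big)/2.$$

Two contexts share a cell with probability at most $n^2/J$. Since $|g|\le\bar f/2$, we have $q_s\ge1/8$, so $\chi^2(q_+\|q_-)\le16\|g\|_2^2\le1/(4n)$. By Pinsker's inequality, the $n$-fold products are within total variation $1/2$.

Given $s$, each $V(\pi)$ has prior mean $s\langle\bar\theta,\bar\xi_\pi\rangle$ and variance $O(1/J)$. At these mean values, the regrets of any policy under the two signs add up to

$$\max_{\pi,\pi'}\langle\bar\theta,\bar\xi_\pi-\bar\xi_{\pi'}\rangle\ge c|\bar\theta|, \tag{6}$$

by Assumption 1(ii). Letting $J\to\infty$, the Bayes regret is at least $c|\bar\theta|/4$. This proves (5). A single type with $|\theta|=2\tau/3\le h$ gives $R\gtrsim n^{-1/2}$.

The set $\mathcal C$ is convex and contains $0$. Scaling (5) gives $|\bar\theta|\le\Delta+(\Delta/\tau)\|g\|_2$ on all of $\mathcal C$. Balls in $L^2$ are weakly compact, so Sion's minimax theorem gives, for each coordinate $i$,

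$$\min_{\|w_i\|_2\le\Delta/\tau}\ \sup_{\mathcal C}\Big(\bar\theta_i-\int w_ig\Big)=\sup_{\mathcal C}\Big(\bar\theta_i-\frac\Delta\tau\|g\|_2\Big)\le\Delta.$$

Evaluate at the generators of $\mathcal C$ and maximize over $|\theta|\le h$. The minimizer satisfies $h|e_i-\int w_i\phi f|\le\Delta$ whenever $T(f)=t$. ∎

This also completes Theorem 1(a). For Remark 4, replace (6) by the observation that the two evaluation losses add up to at least $2\max_\pi|\langle\bar\theta,\bar\xi_\pi\rangle|$.

The next lemma handles nonlinear scores. Its constant does not depend on $T$, which is why the score may vary with $n$.

**Lemma 5 (A large level set).** *Let $1\le K<d$ and $\delta>0$, and let $T:\mathcal F\to\mathbb R^K$ be continuous. Suppose that for each $t\in T(\mathcal F)$ there is $G_t\in L^2(\mathcal A;\mathbb R^d)$ with $|\int G_tf|\le\delta$ whenever $T(f)=t$. Then for some $t$, all entries of $G_t$ lie within $L^1$ distance $C(K,d)\,\delta$ of one space of dimension at most $K+1$ that contains $1$.*

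*Proof.* Put $J=(K+1)!$, $\kappa=1/(4J^2)$ and $\eta=(\kappa/(2d))^{K+1}$.

Let $[\omega]=\min_{c\in\mathbb R}\|\omega-c\|_1$. By $L^1$–$L^\infty$ duality, the range of $f\mapsto\int\omega f$ on $\mathcal F$ is an interval of length $[\omega]$. By John's theorem there is a positive semidefinite matrix $A_t$ with

$$|A_tb|\le[\langle b,G_t\rangle]\le\sqrt d\,|A_tb|\qquad(b\in\mathbb R^d).$$

Let $\sigma_1\ge\dots\ge\sigma_d$ be its eigenvalues, with orthonormal eigenvectors $v_j$. If $\sigma_{K+1}\le\delta/\eta$ for some $t$, the span of $1$ and $\langle v_1,G_t\rangle,\dots,\langle v_K,G_t\rangle$ proves the lemma. We assume otherwise and derive a contradiction.

*Step 1: a cover.* Define continuous affine maps $\ell_t:\mathcal F\to\mathbb R^{K+1}$ by

$$\ell_t(f)_j=\sigma_j^{-1}\Big\langle v_j,\int G_tf\Big\rangle.$$

Then $|\ell_t|<\eta$ on $T^{-1}(t)$. For each unit vector $e$, the range of $\langle e,\ell_t\rangle$ has length between $1$ and $\sqrt d$. In particular, $|\ell_t|\le2\sqrt d$ on $\mathcal F$.

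The set $O_t=\mathbb R^K\setminus T(\{f:|\ell_t(f)|\ge\eta\})$ is open, by compactness of $\mathcal F$. It contains $t$ and every point outside $T(\mathcal F)$. These sets therefore cover $\mathbb R^K$.

Take a cube $Q\supset T(\mathcal F)$. Give it a Freudenthal triangulation so fine that each closed $K$-simplex $P$ lies in some $O_{t(P)}$, and write $\ell_P=\ell_{t(P)}$. Each vertex belongs to at most $J$ such simplices, whatever the mesh.

*Step 2: densities at the vertices.* We assign $s(x)\in\mathcal F$ to the vertices $x$ one at a time. For each $P\ni x$, at most $K$ vertices $x'$ of $P$ have been treated. Choose a unit vector $e_P\in\mathbb R^{K+1}$ orthogonal to their images $\ell_P(s(x'))$.

Independently for each $P\ni x$, draw a uniform point on a segment in $\mathcal F$ along which $\langle e_P,\ell_P\rangle$ changes by at least $1$. Let $f$ be the average of these points. Given the other draws, $\langle e_P,\ell_P(f)\rangle$ is uniform on an interval of length at least $1/J$. So with probability at least $1-2\kappa J^2>0$, we have $|\langle e_P,\ell_P(f)\rangle|\ge\kappa$ for all $P\ni x$. Let $s(x)$ be such an $f$.

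*Step 3: a fixed point.* Fix $P$, and form the square matrix whose columns are $\ell_P(s(x))$ for the vertices $x$ of $P$, in order of treatment. Each column is at distance at least $\kappa$ from the span of the earlier ones. The determinant is thus at least $\kappa^{K+1}$ in absolute value. The operator norm is at most $2d$, so the least singular value is at least $\kappa^{K+1}/(2d)^K$. A probability vector of length $K+1$ has norm at least $1/(2d)$. Hence every convex combination of the columns has norm at least $\eta$.

Extend $s$ affinely on each simplex to a continuous map $Q\to\mathcal F$. For $x\in P$ we have $|\ell_P(s(x))|\ge\eta$, so $T(s(x))\notin O_{t(P)}$, while $x\in O_{t(P)}$. Thus $T\circ s:Q\to Q$ has no fixed point, contradicting Brouwer's theorem. ∎

**Definition.** A *$(K,\delta,S)$-certificate* consists of a function $w:\mathcal A\to\mathbb R^p$ and a space $\Psi\subset L^1$ of dimension at most $K+1$, containing some $f_0\in\mathcal F$, such that

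$$\int w\phi^T=I,\qquad\|w\|_2\le S,\qquad\operatorname{dist}_{L^1}(w_i\phi_j,\Psi)\le\delta\quad\text{for all }i,j.$$

**Corollary 6.** *Let $1\le K<p^2$ and $R>R_K(n,h)$. Then either $R\ge ch$, or a $(K,\,CR/h,\,CR\sqrt n)$-certificate exists.*

*Proof.* Apply Lemma 4, and then Lemma 5 with $G_t=w_t\phi^T-I$ and $d=p^2$. This gives a value $t$ and a space $\Psi_0\ni1$. Choose $f_0\in T^{-1}(t)$ and let $M=\int w_t\phi^Tf_0$. If $R/h$ is small, then $|M-I|\le1/2$. Take $w=M^{-1}w_tf_0$ and $\Psi=f_0\Psi_0$. ∎

We record two properties of a certificate. For a unit vector $\alpha$ we have $\int\langle\alpha,w\rangle\langle\alpha,\phi\rangle=1$, so

$$1\le\|\langle\alpha,w\rangle\|_1\le\|w\|_1\le S. \tag{7}$$

Next, choose $\psi_{ij}\in\Psi$ within $\delta$ of $w_i\phi_j$. The kernel $\mathcal B\subset\mathbb R^{p\times p}$ of $B\mapsto\sum B_{ij}\psi_{ij}$ has codimension at most $K+1$, and

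$$\|w^TB\phi\|_1\le p\delta|B|\qquad(B\in\mathcal B). \tag{8}$$

## Appendix C. Proof of the Lower Bounds in Theorem 1

**Lemma 7.** *Every $(p-1,\delta,S)$-certificate has $\delta\gtrsim1$.*

*Proof.* Suppose $\delta$ is small. The map $\psi\mapsto\int\psi\,\phi/\phi_1$ is bounded on $L^1$ and sends $\psi_{i1}$ to $e_i+O(\delta)$. Since $\dim\Psi\le p$, the $\psi_{i1}$ form a basis of $\Psi$. The coefficients of any $\psi\in\Psi$ in this basis are $O(\|\psi\|_1)$.

Let $\rho=\phi_2/\phi_1$. Then $\|\rho\psi_{i1}-\psi_{i2}\|_1\lesssim\delta$, so $\operatorname{dist}_{L^1}(\rho\psi,\Psi)\lesssim\delta\|\psi\|_1$ for all $\psi\in\Psi$. By induction, each of $f_0,\rho f_0,\dots,\rho^pf_0$ is within $O(\delta)$ of $\Psi$. These are $p+1$ functions, so some unit vector $c$ satisfies $\|f_0\sum_kc_k\rho^k\|_1\lesssim\delta$.

The function $\rho$ is continuous and nonconstant on a box, so its powers are linearly independent. Since $f_0\ge1/2$, the last norm is bounded below by a positive constant. ∎

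Corollary 6 and Lemma 7 prove Theorem 1(d). For part (b) we start with an exact statement. Let $r$ be the largest degree of a feature.

**Lemma 8.** *Let $\mathcal B\subset\mathbb R^{p\times p}$ have codimension less than $N$. Then there are a nonzero $\alpha\in\mathbb R^p$ and a nonzero polynomial $\chi$ of degree at most $pr$ such that $\chi\alpha=\sum_lq_lB_l\phi$, with $B_l\in\mathcal B$ and polynomials $q_l$.*

*Proof.* Let $E$ be the span of $\{B\phi:B\in\mathcal B\}$ over the field of rational functions in $a$. Suppose $E$ contains no nonzero constant vector. Take a basis $v_1,\dots,v_k$ of $E^\perp$ with polynomial entries. Put $u=\sum_la_1^{lL}v_l$, where $L$ exceeds the degrees of all these entries.

If $\langle\alpha,u\rangle=0$ for a constant $\alpha$, then every $\langle\alpha,v_l\rangle$ vanishes. So $\alpha\in E$, and $\alpha=0$. The entries of $u$ therefore span a $p$-dimensional space $U$. The map $B\mapsto u^TB\phi$ has image $U\Phi$ and vanishes on $\mathcal B$. This gives $\dim U\Phi<N$, a contradiction.

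Hence $E$ contains a constant $\alpha\ne0$. Expand it in a basis of $E$ of the form $(B_l\phi)_l$. By Cramer's rule, a nonzero maximal minor $\chi$ of this basis clears the denominators. Its degree is at most $pr$. ∎

We use two published inequalities.

- *Łojasiewicz* [19, Corollary 2.6.7]. Let $F_1,F_2$ be continuous semialgebraic functions on a compact semialgebraic set, with $F_2=0$ wherever $F_1=0$. Then $|F_2|^k\le C|F_1|$ for some integer $k\ge1$ and some $C$.
- *Sublevel sets* [20]. A polynomial $\chi$ of degree at most $\ell$ with unit coefficient norm satisfies $\lambda(|\chi|\le\epsilon)\le C(\mathcal A,\ell)\,\epsilon^{1/\ell}$.

**Lemma 9 (Stability of the product dimension).** *There is $\beta>0$ such that every $(N-2,\delta,S)$-certificate has $\delta S^\beta\gtrsim1$.*

*Proof.* Let $\nu$ be a probability law of $(x,a)\in\mathbb S^{p-1}\times\mathcal A$. Record the expectations of $x_ix_j$ times each monomial in $a$ of degree at most $2pr$. The set of these moment vectors is the convex hull of a polynomial image of $\mathbb S^{p-1}\times\mathcal A$. By the Carathéodory and Tarski–Seidenberg theorems, it is compact and semialgebraic.

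Let $F_1$ be the $N$-th largest eigenvalue of the quadratic form $B\mapsto\mathbb E_\nu(x^TB\phi(a))^2$. Let

$$F_2=\min_{\alpha,\chi}\ \mathbb E_\nu\big[\langle\alpha,x\rangle^2\chi(a)^2\big],$$

over unit vectors $\alpha$ and polynomials $\chi$ of degree at most $pr$ with unit coefficient norm. Both are continuous semialgebraic functions of the moment vector.

If $F_1=0$, the kernel of the form has codimension less than $N$. Lemma 8 then gives nonzero $\alpha,\chi$ with $\chi(a)\langle\alpha,x\rangle=0$ almost surely, so $F_2=0$. Hence $F_2^k\lesssim F_1$ for some fixed $k$.

Given a certificate, let $\nu$ be the law of $(w(a)/|w(a)|,a)$ when $a$ has density $|w|/\|w\|_1$. By (7) and (8), for $B\in\mathcal B$,

$$\mathbb E_\nu(x^TB\phi)^2\le|B|\,\|w^TB\phi\|_1/\|w\|_1\le p\delta|B|^2.$$

Since $\mathcal B$ has codimension at most $N-1$, the Courant–Fischer theorem gives $F_1\le p\delta$.

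Let $\alpha,\chi$ attain $F_2$, and put $\omega=\langle\alpha,w\rangle$. For $\epsilon=cS^{-2pr}$ with $c$ small, the set $\{|\chi|\le\epsilon\}$ has measure at most $1/(4S^2)$. By Cauchy–Schwarz, the integral of $|\omega|$ over this set is at most $1/2$. So (7) gives $\|\omega\chi\|_1\ge\epsilon/2$, and

$$F_2^{1/2}\ge\|\omega\chi\|_1/\|w\|_1\gtrsim S^{-2pr-1}.$$

The lemma follows with $\beta=2k(2pr+1)$. ∎

By monotonicity it suffices to prove Theorem 1(b) for $K=N-2$. This lies in the range of Corollary 6, since $3\le N\le p^2$ by Theorem 3(a). For $R>R_K$, either $R\gtrsim h$ or $(R/h)(R\sqrt n)^\beta\gtrsim1$. As $h\sqrt n\ge1$, both cases give

$$R\gtrsim n^{-1/2}(h\sqrt n)^{1/(1+\beta)}. \tag{9}$$

This completes the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 2

Here $D=2p-1$. Theorem 1 gives the two outer regimes and the upper bound in the middle one. The remaining lower bound is (9) with $\beta=2$, so it follows from the next lemma. The lemma is a stable form of the inequality $\dim U\Phi\ge2p-1$.

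**Lemma 10.** *In the setting of Theorem 2, every $(2p-3,\delta,S)$-certificate with $\delta>0$ has $\delta S^2\gtrsim1$.*

*Proof.* Rescale the action so that $\mathcal A=[-\frac12,\frac12]$. Then $\phi=\phi_1P(1,a,\dots,a^{p-1})^T$ for an invertible constant matrix $P$. Replacing $w$ by $\phi_1P^Tw$, we may assume $\phi=(1,a,\dots,a^{p-1})^T$, at the cost of constant factors in $\delta$ and $S$. Since $S\gtrsim1$, we may also assume that $\delta$ is small.

*Step 1: normalization.* Let $H\omega=(\int\omega a^j)_{j\ge0}\in\ell^2$. Then $\|H\omega\|\le2\|\omega\|_1$, and multiplying $\omega$ by $a$ shifts $H\omega$ to the left.

The first $p$ entries of $H\langle\alpha,w\rangle$ equal $\alpha$. So the Gram matrix $G$ of the sequences $Hw_i$ satisfies $G\succeq I$. Put $v=G^{-1/2}w$. Then $\|v\|_2\le S$, the functions $v_ia^j$ with $j<p$ are within $O(\delta)$ of $\Psi$, and

$$\|H\langle\alpha,v\rangle\|=|\alpha|\qquad(\alpha\in\mathbb R^p). \tag{10}$$

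Let $\mathcal E$ be the space of $\mathbb R^p$-valued polynomials of degree less than $p$, with the Euclidean coefficient norm. As in (8), there is a subspace $\mathcal B\subset\mathcal E$ of codimension at most $2p-2$ with

$$\|\langle b,v\rangle\|_1\lesssim\delta|b|\qquad(b\in\mathcal B). \tag{11}$$

Shrink $\mathcal B$ so that its codimension is exactly $2p-2$.

By (10) and the shift property, $\|H\langle b,v\rangle\|\le\sqrt p\,|b|$ on $\mathcal E$. Let $\alpha$ be a constant unit vector and $b$ its projection onto $\mathcal B$. Then $1\le\sqrt p\,|\alpha-b|+O(\delta)$. Hence

$$\operatorname{dist}(\alpha,\mathcal B)\ge\frac{|\alpha|}{2\sqrt p}\qquad(\alpha\in\mathbb R^p). \tag{12}$$

*Step 2: bounded division.* Consider any subspace $\mathcal B$ of codimension $2p-2$ that satisfies (12). Let $Q_k$ be the image in $\mathcal E/\mathcal B$ of the polynomials of degree at most $k$. Then $\dim Q_0=p$ and $\dim Q_{p-1}=2p-2$. The dimension rises by $p-2$ in $p-1$ steps, so $Q_k=Q_{k+1}$ for some $k\le p-2$.

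Thus, for each $i$, the space $\mathcal B$ contains $a^{k+1}e_i$ plus terms of lower degree. The determinant of these $p$ vectors is a monic polynomial of degree less than $p^2$. It is nonzero at some $t\in\{1,\dots,p^2\}$, so evaluation at $t$ maps $\mathcal B$ onto $\mathbb R^p$.

The subspaces satisfying (12) form a compact subset of the Grassmannian. On this set, the maximum over these $t$ of the $p$-th singular value of the evaluation map is continuous and positive. It is therefore bounded below by a constant depending only on $p$.

Return to our $\mathcal B$ and fix a maximizing $t$. For each $b\in\mathcal E$ there is $b'\in\mathcal B$ with $b'(t)=b(t)$ and $|b'|\lesssim|b|$. Therefore

$$b=b'+(a-t)b'',\qquad b''\in\mathcal E,\quad|b''|\lesssim|b|. \tag{13}$$

*Step 3: a polynomial that nearly annihilates $v$.* Let $b_1,\dots,b_{2p-2}$ be an orthonormal basis of $\mathcal B^\perp$, and put $x_i=\langle b_i,v\rangle$. Apply (13) to each $b_i$ and split $b_i''$ along $\mathcal B\oplus\mathcal B^\perp$. By (11), there is a constant matrix $A$ with $|A|\lesssim1$ and

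$$\|(I-(a-t)A)x\|_1\lesssim\delta.$$

Let $\chi_0(a)=\det(I-(a-t)A)$. It has degree at most $2p-2$, has bounded coefficients, and satisfies $\chi_0(t)=1$. Multiplying by the adjugate gives $\|\chi_0x\|_1\lesssim\delta$. Each $v_i$ is a bounded combination of the $x_j$, up to an $L^1$ error $O(\delta)$. Hence $\|\chi_0v\|_1\lesssim\delta$.

Factor $\chi_0=\prod_\zeta(a-\zeta)/(t-\zeta)$ over its complex roots, and let $\zeta^*$ be the point of $\mathcal A$ nearest to $\zeta$. For $a\in\mathcal A$,

$$\frac{|a-\zeta|}{|t-\zeta|}\ge\frac{|a-\zeta^*|}{3p^2}.$$

Indeed, if $|\zeta|\le2p^2$, then $|t-\zeta|\le3p^2$ and $|a-\zeta|\ge|a-\zeta^*|$. Otherwise the left side is at least $1/2$.

Replace each root by $\zeta^*$, and add roots at $0$ until there are $2p-1$. We obtain points $t_1\le\dots\le t_{2p-1}$ in $\mathcal A$ with

$$\|\chi v\|_1\lesssim\delta,\qquad\chi(a)=\prod_{j=1}^{2p-1}(a-t_j). \tag{14}$$

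*Step 4: the even roots alone do not annihilate $v$.* Let $q(a)=\prod_{i=1}^{p-1}(a-t_{2i})$. Choose a unit vector $\alpha$ such that $\omega=\langle\alpha,v\rangle$ has $\int\omega a^j=0$ for $0\le j\le p-2$.

Let $\mathsf R$ be the right shift on $\ell^2$. By (10), $H\omega=\mathsf R^{p-1}\mu$ for a unit sequence $\mu$. The left shift is a left inverse of $\mathsf R$, so

$$H(q\omega)=\prod_{i=1}^{p-1}(I-t_{2i}\mathsf R)\,\mu.$$

Since $|t_{2i}|\le1/2$, this sequence has norm at least $2^{1-p}$. Hence

$$\|q\omega\|_1\ge2^{-p}. \tag{15}$$

*Step 5: interlacing.* Let $\rho(a)$ be the distance from $a$ to the nearest root of odd index. For fixed $a$, pair $t_{2i}$ with $t_{2i-1}$ if $t_{2i}\le a$, and with $t_{2i+1}$ otherwise. No odd index is used twice, and one is left over. Each even root is at least as close to $a$ as its partner. Therefore $q^2\rho\le|\chi|$.

The set $Z=\{\rho\le\delta\}$ has measure at most $2p\delta$, and $\int_{Z^c}\rho^{-2}\le2p/\delta$. Using $|q|\le1$, Cauchy–Schwarz and (14),

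$$\int_Z|q\omega|\le S\sqrt{2p\delta},$$

$$\int_{Z^c}|q\omega|\le\|\chi\omega\|_1^{1/2}\Big(\int_{Z^c}\frac{|\omega|}{\rho}\Big)^{1/2}\lesssim\big(S\sqrt\delta\big)^{1/2}.$$

With (15), this gives $1\lesssim S\sqrt\delta+(S\sqrt\delta)^{1/2}$. Hence $\delta S^2\gtrsim1$. ∎

## Appendix E. Proof of Theorem 3

Fix a monomial order. A space of polynomials has as many distinct leading exponents as its dimension, and leading exponents add under multiplication. If $A$ and $B$ are the sets of leading exponents of $\Phi$ and $U$, then $|A|=|B|=p$ and

$$\dim U\Phi\ge|A+B|.$$

Equality holds when both spaces are spanned by monomials.

**(a)** Taking $U=\Phi$ gives $N\le D$. The sets $A+\min B$ and $\max A+B$ share exactly one point, so $N\ge2p-1$.

For the remaining bound we follow [16, 17]. Let $U$ attain $N$. Choose a nonzero subspace $X\subset U$ minimizing $\kappa=\dim X\Phi/\dim X$, so that $\kappa\le N/p$. We claim that

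$$\dim X\Phi Y\le\kappa\dim XY$$

for every finite-dimensional polynomial space $Y$.

The claim is trivial for $Y=0$. Add a nonzero polynomial $q$ to $Y$, and let $X_0=\{x\in X:xq\in XY\}$. Then $\dim XY$ grows by exactly $\dim X-\dim X_0$. Since $X_0\Phi q\subset X\Phi Y$, the dimension of $X\Phi Y$ grows by at most

$$\dim X\Phi-\dim X_0\Phi\le\kappa(\dim X-\dim X_0).$$

The claim follows by induction. Taking $Y=\Phi$ gives

$$D\le\dim X\Phi^2\le\kappa^2\dim X\le N^2/p.$$

Finally, $D\le p^2$ implies $\sqrt{pD}\ge D^{3/4}$.

**(b)** For linear forms, $A=\{e_1,\dots,e_p\}$. Two distinct translates of $A$ share at most one point. Hence $|A+B|\ge p^2-\binom p2=D$.

For degree at most $r$ in each variable, $A=\{0,\dots,r\}^m$ and $p=(r+1)^m$. The Brunn–Minkowski inequality gives

$$|A+B|=\operatorname{vol}\big(B+[0,1]^m+[0,r]^m\big)\ge(p^{1/m}+r)^m=(2r+1)^m=D.$$

For total degree at most $r$ we use Macaulay's theorem [21]: among sets of $p$ monomials of degree $\ell$, the first $p$ in lexicographic order have the fewest monomial multiples in each higher degree.

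Homogenize the monomials of $B$ to a common degree $\ell\ge r$, using a new variable $a_0$ that is first in the order. Their multiples of degree $\ell+r$ correspond to $A+B$. The first $p=\binom{m+r}{m}$ monomials of degree $\ell$ are those divisible by $a_0^{\ell-r}$. They have $\binom{m+2r}{m}=D$ multiples of degree $\ell+r$. So $|A+B|\ge D$.

**(c)** Here $A=\{(i,0),(0,i):1\le i\le r\}$. The set $A+A$ is the disjoint union of an $r\times r$ grid and two segments of $2r-1$ points each. Hence $D=r^2+4r-2\ge p^2/4$, and (a) gives $N\ge p^{3/2}/2$.

Let $k=\lceil\sqrt p\rceil$, and let $U$ be spanned by any $p$ monomials with exponents in $\{0,\dots,k-1\}^2$. Then $A+B$ lies in the union of two rectangles with $k(k+r-1)$ points each. This gives the upper bound. ∎
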